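# What Is the Second Age Worth? A Sharp Factor *e* for Exponential Dual-AoI Scheduling in Large Homogeneous Networks with Bursty Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sensor data arrive at random, a scheduler may track two ages of information (AoI): that of the packet buffered at each sensor and that of the packet held by the receiver. This paper asks how much the sensor-side age is worth. We consider $N$ sensors with Bernoulli arrivals, a common exponentially growing AoI function and a common lossy Gilbert–Elliott link. The bandwidth is fixed and $N\to\infty$. Under stability and non-degeneracy conditions, a dual-AoI scheduler asymptotically attains the optimal cost of a network whose data are always fresh. With equal arrival rates, the best scheduler that uses only receiver-side information is worse by an explicit factor $\Gamma$, and maximum-age-first scheduling attains this factor. On a memoryless link, $\Gamma$ does not depend on the loss probability. On every nonnegatively correlated link, $\Gamma<e$, and $e$ cannot be lowered. In contrast, a two-sensor example with unequal AoI functions shows that no constant covers all networks.

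## I. Introduction

Wireless monitoring systems must keep a monitoring center (MC) informed about many processes through a few unreliable channels. When the processes are unstable, the estimation error grows exponentially with the age of the latest received packet. When data also arrive at random, a successful transmission may deliver a packet that is already stale.

Zhang, Cao and Cao [1] model this situation with two ages: the AoI at the local sensor (AoLI) and the AoI at the receiver (AoRI). They argue that scheduling on the AoRI alone is inefficient, and they support this with simulations. The MC knows the AoRI for free, whereas it learns the AoLI only if sensors report their arrivals. It is therefore natural to ask what these reports buy.

For a linear cost, staleness at a sensor adds a constant to an age of order $N$, so its relative effect vanishes in a large network. For an exponential cost, staleness multiplies the cost. Under round-robin scheduling, the multiplier diverges as the arrival rate approaches its stability limit. One might thus expect the AoLI to become arbitrarily valuable. We show that this does not happen in large homogeneous networks with bursty losses.

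Our contributions are as follows. The first three concern the limit $N\to\infty$ under assumptions (A1)–(A3) of Section III.

1. We give a simple dual-AoI policy that is asymptotically optimal and removes the entire cost of random arrivals.
2. For equal arrival rates, we determine the exact limiting ratio $\Gamma$ between the optimal costs without and with the AoLI. Maximum age first (MAF) is asymptotically optimal among policies that do not observe the AoLI.
3. We prove the sharp bound $\Gamma<e$ for nonnegatively correlated channels, and give a product formula for memoryless ones.
4. We show that the ratio is unbounded over two-sensor networks with unequal AoI functions.

Section II reviews earlier work, and Section III sets up the problem. Section IV states the results, Section V evaluates them, and Section VI concludes. Proofs are in the appendices.

*Notations:* $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the maximum norm, and $\mathbf 1$ the all-ones column. We write $x\wedge y=\min\{x,y\}$, and $a_N\sim b_N$ if $a_N/b_N\to1$.

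## II. Related Works

With always-fresh or synchronized data, MAF is optimal in several symmetric models [2], [3]. For independent Bernoulli arrivals, Kadota and Modiano [4] proved that a randomized policy observing no age is within a factor 4 of the optimal weighted mean age. Zhao and Kadota [5] extended this guarantee to renewal arrivals and imperfect feedback, with a factor that depends on the arrival law.

Liu *et al.* [6] studied our information pattern, in which the AoRI is observed and the AoLI is hidden. Their guarantee for a Max-Weight policy is inversely proportional to the arrival rates. Jiang *et al.* [7] proved that round robin with one-packet buffers is asymptotically optimal for the mean age on a reliable channel.

The guarantees in [4]–[7] are for linear costs. For exponential costs, the only comparison we know of is the numerical one in [1]. Our analysis uses the standard Perron-vector tilting of Markov additive processes [8]. Table I summarizes the comparison.

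**Table I. Loss from not observing the AoLI**

| Reference | Cost | Channel | Result |
|---|---|---|---|
| [4], [5] | linear | memoryless | ratio below 4 for Bernoulli arrivals |
| [6] | linear | memoryless | bound depending on arrival rates |
| [7] | linear | reliable | limiting ratio 1 |
| [1] | exponential | Markov | simulations |
| This work | common, exponential | common lossy Markov link | exact limiting ratio |

## III. System Model and Problem Formulation

### A. Channel Model

In each slot $k\ge1$, at most $M$ of the $N$ sensors transmit. The channel state $\vartheta(k)\in\{0,1\}$ is a stationary Markov chain. Its transition matrix $\Omega=(\kappa_{ab})$ has entries in $(0,1)$, and its stationary row vector is $\xi$.

Given the states, transmissions succeed independently with probability $p^{\vartheta(k)}$. Put
$$\mathcal P=\operatorname{diag}\{p^0,p^1\},\qquad \mu=M\,\xi\mathcal P\mathbf 1 .$$
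Thus $\mu$ is the mean number of successes in a fully used slot.

### B. Dual-AoI Model and AoI Function

A packet arrives at sensor $i$ at the start of each slot with probability $\lambda_i$, independently of everything else, and replaces the buffered packet. The AoLI $\Delta_i^L(k)$ is $0$ upon an arrival and $\Delta_i^L(k-1)+1$ otherwise. A scheduled sensor sends its buffered packet, even if that packet was delivered before. The AoRI is
$$
\Delta_i^R(k)=\begin{cases}\Delta_i^L(k)+1,&\text{if sensor } i \text{ succeeds in slot }k,\\ \Delta_i^R(k-1)+1,&\text{otherwise.}\end{cases}
$$
These are the dynamics of [1], with the time index of the AoLI shifted by one. We start from $\Delta_i^L(0)=0$ and $\Delta_i^R(0)=1$.

All sensors have the same AoI function $f\ge0$. We fix $f$, $M$, the channel and a rate $\lambda\in(0,1]$, write $\beta=1-\lambda$, and assume the following.

- **(A1)** For some $\alpha>1$, $f(x)/\alpha^x$ tends to a limit $c_f\in(0,\infty)$.
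- **(A2)** $\lambda_i\ge\lambda$ for all $i$, $\ \alpha\beta<1$, and $\alpha\rho(\Omega(I-\mathcal P))<1$.
- **(A3)** $(p^0,p^1)\ne(1,1)$. If $M\ge2$, then $0<p^\vartheta<1$ for at least one state $\vartheta$.

When $\lambda_i=\lambda$, both inequalities in (A2) are needed for a finite cost, because the AoRI is at least the AoLI and at least the time since the last success. We do not use the stability criterion stated in [1].

Assumption (A1) covers the two examples of [1] in the following forms.

**Example 1.** $f(x)=e^{rx}-1$, with $\alpha=e^r$.

**Example 2.** $f(x)$ is the trace of the $x$-step prediction error covariance of a linear system with matrix $A$ and positive definite noise covariance. Suppose that $\rho(A)>1$ is attained by a single, simple eigenvalue. Then (A1) holds with $\alpha=\rho^2(A)$.

### C. Problem Formulation

The cost of a causal, possibly randomized, policy is
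$$J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\sum_{i=1}^N\mathbb E f(\Delta_i^R(k)).$$
Every policy may observe the channel states up to the current slot and the outcomes of past transmissions. We compare the infima of $J$ over three classes:

- $J_N^B$, over *blind* policies, which observe nothing more;
- $J_N^R$, over *receiver-side* policies, which also observe the past AoRI;
- $J_N^D$, over *dual-AoI* policies, which also observe the current and past AoLI.

MAF schedules the $M$ sensors with the largest AoRI, and its cost is denoted by $J_N^{\rm MAF}$. Let $J_N^0$ be the optimal cost when all $\lambda_i=1$.

**Problem 1.** Determine $\lim_{N\to\infty}J_N^R/J_N^D$, and find how large it can be.

## IV. Scheduling Policies and the Value of the AoLI

### A. The Always-Fresh Benchmark

Let $g>1$ be the solution of
$$\rho(\alpha\Omega D)=1,\qquad D=\operatorname{diag}\big\{(1-p^\vartheta+p^\vartheta/g)^M\big\}_{\vartheta=0,1}.\tag{1}$$
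It exists and is unique, since the left side decreases strictly from $\alpha$ to $\alpha\rho(\Omega(I-\mathcal P)^M)<1$ as $g$ increases. Let $v$ be a positive vector with $\alpha\Omega Dv=v$.

**Lemma 1.** Under (A1)–(A3), $J_N^0/g^N$ has a finite positive limit, $\liminf J_N^D/J_N^0\ge1$, and $g>\alpha^{1/\mu}$.

*Proof.* See Appendix A.

**Remark 1.** A typical round of $N$ successes takes about $N/\mu$ slots, and $\alpha^{N/\mu}$ is exponentially smaller than $g^N$. The cost therefore comes from rare slow rounds. In ordinary rounds, the scheduler is free to depart from the oldest-first order.

### B. An Asymptotically Optimal Dual-AoI Policy

Choose $a$ with $1/\mu<a<\log_\alpha g$. Put $H=\lfloor aN\rfloor$ and $n=\lceil\sqrt N\rceil$, with $N$ large enough that $n\ge M$.

> **Algorithm 1: Fresh-first scheduling with a guard (slot $k$)**
>
> 1. List the sensors by decreasing $\Delta_i^R(k-1)$, breaking ties by index.
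> 2. *Guard:* if the largest AoRI exceeds $H$, schedule the first $M$ sensors.
> 3. Otherwise, take the first $n$ sensors and move those with $\Delta_i^L(k)=0$ to the front, keeping their order. Schedule the first $M$ sensors of the resulting list.

**Theorem 1.** Under (A1)–(A3), the cost of Algorithm 1 is $(1+o(1))J_N^0$. Hence $J_N^D\sim J_N^0$.

*Proof.* See Appendix B.

### C. Scheduling Without the AoLI

For $x\ge1$, define
$$D_x=\operatorname{diag}\big\{\big(1-p^\vartheta(1-1/g)(1-\beta^x)\big)^M\big\}_{\vartheta=0,1},$$
$$\Gamma_m=\frac{\xi(\alpha\Omega D_1)\cdots(\alpha\Omega D_m)v}{\xi v},\qquad \Gamma=\lim_{m\to\infty}\Gamma_m.\tag{2}$$
Since $D\le D_x\le(1+O(\beta^x))D$, the sequence $\Gamma_m$ is nondecreasing and bounded. Moreover, $\Gamma\ge\Gamma_1>1$ whenever $\lambda<1$.

**Theorem 2.** Under (A1)–(A3), $\limsup J_N^{\rm MAF}/J_N^D\le\Gamma$. If in addition $\lambda_i=\lambda$ for all $i$, then
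$$\lim_{N\to\infty}\frac{J_N^R}{J_N^D}=\lim_{N\to\infty}\frac{J_N^{\rm MAF}}{J_N^D}=\Gamma,\qquad \lim_{N\to\infty}\frac{J_N^B}{J_N^D}=L:=\frac{\lambda}{1-\alpha\beta}.$$

*Proof.* See Appendix C.

**Remark 2.** In the $x$-th slot of a slow round, a sensor chosen without knowledge of the AoLI has had no arrival during the round with probability $\beta^x$. It will then need another transmission in that round. Formula (2) accounts for these extra transmissions, which Algorithm 1 avoids.

### D. A Sharp Bound and Its Limits

**Theorem 3.** Assume (A1)–(A3).

1. If $p^0=p^1$, then
$$\Gamma=\prod_{x=1}^\infty\big(1+(\alpha^{1/M}-1)\beta^x\big)^M,\tag{3}$$
whatever the loss probability.
2. If the channel is nonnegatively correlated, that is, $\kappa_{00}+\kappa_{11}\ge1$, then
$$\Gamma\le\prod_{x=1}^\infty\big(1+(\alpha-1)\beta^x\big)<e.\tag{4}$$
3. For every $M$, the supremum of $\Gamma$ over the instances in part 2 equals $e$.

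*Proof.* See Appendix D.

**Remark 3.** As $\alpha\beta\uparrow1$, the factor $L$ diverges while $\Gamma$ in (4) stays below $e$. The unbounded part of the gain over blind scheduling is thus already available from the time stamps at the MC.

A constant bound cannot extend to all networks.

**Theorem 4.** For every $C$, there is a lossless network with $N=2$, $M=1$ and two different exponential AoI functions for which $J^D$ is finite and $J^R>CJ^D$.

*Proof.* See Appendix E.

## V. Numerical Study

Table II evaluates (3) and $L$ for $M=1$, a memoryless link, and Example 1 with the value $r=0.5$ used in [1]. The entries are limits computed from the formulas, not finite-$N$ simulations. By (4), the first row also bounds $\Gamma$ for every $M$ and every nonnegatively correlated link satisfying our assumptions.

**Table II. Limiting cost relative to the dual-AoI optimum**

| $\lambda$ | 0.8 | 0.6 | 0.5 | 0.4 |
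|---|---|---|---|---|
| Receiver-side, $\Gamma$ | 1.17 | 1.49 | 1.80 | 2.40 |
| Blind, $L$ | 1.19 | 1.76 | 2.85 | 37.15 |

With frequent arrivals, the time stamps add little, and most of the modest gain requires the AoLI. Near the stability limit $\lambda\approx0.393$, the time stamps provide most of the gain.

## VI. Conclusion

We determined the limiting value of the sensor-side age in large homogeneous lossy networks with exponential costs. Observing it removes the cost of random arrivals. Without it, MAF is asymptotically optimal for equal arrival rates, and it loses less than a factor $e$ on nonnegatively correlated channels. We have not determined the worst ratio at finite $N$, or the limits for lossless links, sensor-dependent links, or bandwidth growing with $N$.

## Appendix A: Proof of Lemma 1

*Reduction.* For each $\varepsilon>0$, (A1) gives a constant $C_\varepsilon$ with $|f(x)-c_f\alpha^x|\le\varepsilon\alpha^x+C_\varepsilon$. We show below that, for the function $\alpha^x$, every policy costs at least a constant times $g^N$. The additive error $NC_\varepsilon$ is therefore negligible, and we may take $f(x)=\alpha^x$ in Appendices A–C.

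*Windows.* For $s\ge1$, *window* $s$ consists of the slots $s,s+1,\dots$, renumbered $1,2,\dots$. A sensor is *old* until the MC receives one of its packets that arrived within the window. It is then *cleared*. Old sensors have strictly larger AoRI than cleared ones.

Let $Z_x^{(s)}$ be the number of old sensors after $x$ slots. It equals the number of $i$ with $\Delta_i^R(s+x-1)>x$. Hence
$$\sum_i\alpha^{\Delta_i^R(k)}=N+(\alpha-1)\sum_{x=0}^k\alpha^xZ_x^{(k-x+1)}.\tag{5}$$
Define the cost of a sequence $Z$ by
$$\mathcal C(Z)=Z_0+(\alpha-1)\sum_{x\ge0}\alpha^xZ_x .$$
Identity (5) gives two rules.

- **(U)** If every $\mathbb E\,\mathcal C(Z^{(s)})$ is finite, then $J\le\limsup_s\mathbb E\,\mathcal C(Z^{(s)})$.
- **(L)** If $Z'_0=N$ and $\mathbb EZ_x^{(s)}\ge\mathbb EZ'_x$ for all $s$ and $x$, then $J\ge\mathbb E\,\mathcal C(Z')$.

We drop the superscript when the window is fixed.

*The ideal chain.* Generate the outcomes of slot $k$ by $M$ conditionally independent coins, each showing heads with probability $p^{\vartheta(k)}$. The $j$-th sensor in the scheduler's list uses coin $j$.

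The *ideal chain* moves from $z$ to $z$ minus the number of heads among the first $z\wedge M$ coins. This map is nondecreasing in $z$. Let $V_z(\vartheta)$ be the expected cost of the ideal chain started at $z$, given that the preceding channel state is $\vartheta$. The chain reaches zero by the $z$-th head of coin 1, so (A2) makes $V_z$ finite.

Under any policy, given the past and the current state $\vartheta$, the number of sensors cleared in a slot is stochastically at most ${\rm Bin}(Z\wedge M,p^\vartheta)$. By monotonicity, $Z$ can be coupled above the ideal chain, and (L) gives $J\ge\xi V_N$. If all $\lambda_i=1$, then $Z$ under MAF is the ideal chain. Thus
$$J_N^D\ge J_N^0=\xi V_N.\tag{6}$$

*Growth of $V_z$.* We claim that, for some $c>0$,
$$g^{-z}V_z\to c\,v\qquad(z\to\infty).\tag{7}$$
For $z>M$, conditioning on the first slot gives
$$V_z=\sum_{b=0}^MT_bV_{z-b}+\alpha M\Omega\mathcal P\mathbf 1,\qquad T_b=\alpha\binom Mb\Omega\,\mathcal P^b(I-\mathcal P)^{M-b}.$$
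Put $y_z(\vartheta)=g^{-z}V_z(\vartheta)/v(\vartheta)$ and
$$P_b(\vartheta,\vartheta')=g^{-b}\,T_b(\vartheta,\vartheta')\,v(\vartheta')/v(\vartheta).$$
By (1), $\sum_bP_b$ is stochastic, and by (A2), $\rho(P_0)<1$. Therefore
$$y_z=\sum_{b=1}^M(I-P_0)^{-1}P_b\,y_{z-b}+\delta_z,\qquad 0\le\delta_z=O(g^{-z}).$$
The stacked vector $(y_z,\dots,y_{z-M+1})$ thus evolves by a fixed stochastic matrix $Q$, plus a nonnegative summable error.

By (A2) and (A3), there is a state $\vartheta^*$ in which exactly one head has positive probability. Both rows of the first block of $Q$ put positive mass on the coordinate $(1,\vartheta^*)$. Each later block points to the block before it. Hence $Q^M$ has a positive column, and the powers of $Q$ converge to a matrix with equal rows.

It follows that $y_z\to c\mathbf 1$, where $c$ is at least the smallest entry of $y_1,\dots,y_M$. This proves (7).

*The strict inequality.* Let $\vartheta,\vartheta'$ be consecutive stationary states, and let $B$ be the number of heads among all $M$ coins in the second slot. The variable
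$$X=\alpha g^{-B}v(\vartheta')/v(\vartheta)$$
has mean 1 by (1). It is not constant. This is clear if some $p^\vartheta\in(0,1)$. Otherwise $\{p^0,p^1\}=\{0,1\}$, and the two self-transitions give different values. Jensen's inequality yields $\log\alpha-\mu\log g=\mathbb E\log X<0$. ∎

## Appendix B: Proof of Theorem 1

*Step 1: Algorithm 1 rarely schedules a stale packet.* Let $\varepsilon_N$ be the supremum over $k$ of the probability that a sensor with $\Delta_i^L(k)>0$ is scheduled in slot $k$. We show that, for some $c'>0$ and all large $N$,
$$\varepsilon_N\le e^{-c'\sqrt N}.\tag{8}$$
The first $n$ sensors in the list are determined before the arrivals of slot $k$. Fewer than $M$ of them receive a packet in that slot with probability at most $\Pr\{{\rm Bin}(n,\lambda)<M\}$, which is exponentially small in $n$.

It remains to bound the probability that the guard is active. This requires $k>H$ and $Z_H^{(k-H)}>0$. Split the first $H$ slots of that window into three consecutive parts of lengths asymptotic to $a_1N$, $a_2N$ and $a_3N$, with $a_1,a_3>0$ and $a_2>1/\mu$. Consider these events:

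1. Every sensor has an arrival in the first part.
2. At least $N$ coins show heads in the second part.
3. In at least $n$ slots of the third part, coin 1 shows heads and the sensor at the top of the age-ordered list has an arrival.

Each fails with probability exponentially small in $N$. For the first event, use a union bound. For the other two, use the large-deviation bound for additive functionals of finite irreducible Markov chains [9, Sec. 3.1]. In the third event, the arrival has conditional probability at least $\lambda$, so it can be minorized by independent Bernoulli trials.

Suppose all three events hold. In the second part, every head clears an old sensor whenever the slot begins with $Z\ge n$. So $Z<n$ at the end of that part. In each slot counted by the third event, the top sensor uses coin 1 under either branch of the algorithm, and it is cleared if $Z>0$. Thus $Z_H=0$, which proves (8).

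*Step 2: Silent sensors.* Fix a window. A sensor is *silent* in slot $x$ if it had no arrival in slots $1,\dots,x$. Let $\mathcal E_x$ be the event that a silent sensor is scheduled in slot $x$. Let $\Theta$ be the last $x$ for which $\mathcal E_x$ occurs, or $0$ if there is none. It is finite almost surely.

We have $\Pr(\mathcal E_x)\le\min\{N\beta^x,\varepsilon_N\}$. Splitting the following sum at $x=\log^2N$ and using $\alpha\beta<1$ gives, uniformly over windows,
$$\sum_{x\ge1}\alpha^x\Pr(\mathcal E_x)=o(1).\tag{9}$$

*Step 3: The cost of a window.* Let $Z^{x,z}$ be the sequence that stays at $z$ through slot $x$ and then follows the ideal chain. Given the history through slot $x$, its expected cost is $\alpha^xV_z(\vartheta_x)$, where $\vartheta_x$ is the channel state in slot $x$.

On $\{\Theta=x\}$, the process $Z$ makes the ideal move in every slot after $x$ that begins with $Z\ge n$. It also does so in every slot after $\max\{x,H\}$, because an old sensor then activates the guard. By monotonicity, on this event,
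$$Z_y\le\max\{Z_y^{x,N},Z_y^{H,n}\}\quad\text{for all }y .$$
For $x\ge1$, we have $\{\Theta=x\}\subseteq\mathcal E_x$, and $\mathcal E_x$ is determined by the history through slot $x$. Therefore
$$\mathbb E\,\mathcal C(Z)\le\xi V_N+\|V_N\|\sum_{x\ge1}\alpha^x\Pr(\mathcal E_x)+\alpha^H\|V_n\|.$$
By (7) and (9), the second term is $o(g^N)$. The third is $O(\alpha^{aN}g^{\sqrt N})$, which is $o(g^N)$ because $\alpha^a<g$. Rule (U) and (6) complete the proof. ∎

## Appendix C: Proof of Theorem 2

A receiver-side policy has no information about the arrivals at a sensor after that sensor's last success. Given the policy's observations, these arrivals remain independent Bernoulli variables, also across sensors.

Suppose an old sensor $i$ is scheduled in slot $x$ of a window. Let $j<x$ be the slot of its last success, with $j=0$ if that success precedes the window. The sensor had no arrival in slots $1,\dots,j$. Given the observations and the current state $\vartheta$, it is cleared with probability
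$$p^\vartheta\big(1-(1-\lambda_i)^{x-j}\big),\tag{10}$$
independently of the other scheduled sensors.

*Step 1: Lower bound for receiver-side policies.* Let $\lambda_i=\lambda$. Then (10) is at most $p^\vartheta(1-\beta^x)$. Fix $m$. Let $Z'$ be the ideal chain started at $N$, with its head probability reduced to $p^\vartheta(1-\beta^x)$ in each slot $x\le m$.

Monotone coupling and (L) give
$$J_N^R\ge\mathbb E\,\mathcal C(Z')\ge\alpha^m\,\mathbb EV_{Z'_m}(\vartheta_m).$$
For $N\ge mM$, all $M$ coins are used in each of the first $m$ slots. Hence
$$\alpha^m\,\mathbb E\big[g^{Z'_m-N}v(\vartheta_m)\big]=\Gamma_m\,\xi v.$$
Since $N-Z'_m\le mM$, equations (6) and (7) imply $\liminf J_N^R/J_N^0\ge\Gamma_m$. Letting $m\to\infty$ gives
$$\liminf J_N^R/J_N^0\ge\Gamma.\tag{11}$$

*Step 2: The first $m$ slots under MAF.* Now allow $\lambda_i\ge\lambda$, and take a window $s>N$. At most $M$ sensors succeed per slot. So, at the start of every slot of the window, at least $M$ sensors have AoRI at least $\lfloor N/M\rfloor$.

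Let $\mathcal B$ be the event that, within the first $m$ slots, some sensor succeeds and is then scheduled again. At its last success before that rescheduling, the sensor must have had AoLI at least $\lfloor N/M\rfloor-m$. Thus
$$\Pr(\mathcal B)\le mN\beta^{\lfloor N/M\rfloor-m}=o(1).$$

Whether a rescheduling occurs in a slot is known at the start of the slot. Until it occurs, all $M$ scheduled sensors are old and have $j=0$ in (10). If $B_x$ is the number cleared in slot $x$, the conditional mean of $g^{-B_x}$ in state $\vartheta$ is then at most $D_x(\vartheta,\vartheta)$. Iterated conditioning gives
$$\alpha^m\,\mathbb E\big[g^{Z_m-N}v(\vartheta_m)\big]\le\Gamma_m\,\xi v+o(1),\tag{12}$$
uniformly in $s>N$.

*Step 3: The remaining slots under MAF.* Define $\mathcal E_x$, $\Theta$ and $Z^{x,z}$ as in Appendix B. At most $Mx$ sensors are scheduled in slots $1,\dots,x$. When a sensor is first scheduled in the window, its arrivals within the window are independent of the policy's observations. It is therefore silent in slot $x$ with conditional probability at most $\beta^x$. A union bound gives
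$$\Pr(\mathcal E_x)\le Mx\beta^x .$$

After slot $\Theta$, MAF makes the ideal move in every slot. So $Z\le Z^{x,N}$ on $\{\Theta=x\}$, and on $\{\Theta\le m\}$ the process is the ideal chain from $Z_m$ onward. Hence, for every window,
$$\mathbb E\,\mathcal C(Z)\le N\alpha^m+\alpha^m\,\mathbb EV_{Z_m}(\vartheta_m)+M\|V_N\|\sum_{x>m}x(\alpha\beta)^x .$$
Combining this with (U), (7) and (12) yields
$$\limsup_{N\to\infty}\frac{J_N^{\rm MAF}}{J_N^0}\le\Gamma_m+\frac{M\|v\|}{\xi v}\sum_{x>m}x(\alpha\beta)^x .$$
The right side tends to $\Gamma$ as $m\to\infty$. Together with (11), $J_N^R\le J_N^{\rm MAF}$ and Theorem 1, this proves the assertions about MAF and $J_N^R$.

*Step 4: Blind policies.* Let $\lambda_i=\lambda$. The success times of a blind policy are independent of the arrivals. Let $G_i(k)$ be the AoRI that these successes would produce with always-fresh data. Then $\Delta_i^R(k)$ has the law of $(G_i(k)+Y)\wedge(k+1)$, where $Y$ is independent and $\Pr\{Y=y\}=\lambda\beta^y$ for $y\ge0$. Note that $\mathbb E\alpha^Y=L$.

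Scheduling the sensors with the largest $G_i$ gives $J_N^B\le LJ_N^0$. Conversely, for $k\ge2m$,
$$\mathbb E\alpha^{\Delta_i^R(k)}\ge\mathbb E\alpha^{Y\wedge m}\;\mathbb E\alpha^{G_i(k)\wedge m}.$$
Sum over $i$, and apply (5), truncated to $x<m$, to the ages $G_i$. Bound each count below by the ideal chain and let $m\to\infty$. This gives $J_N^B\ge LJ_N^0$, and Theorem 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

The definitions give
$$D_x=\big((1-\beta^x)D^{1/M}+\beta^xI\big)^M.\tag{13}$$

*Part 1.* If $p^0=p^1$, then (1) gives $D=\alpha^{-1}I$, and we may take $v=\mathbf 1$. Substituting (13) into (2) gives (3).

*Part 2.* By (13) and convexity, $D_x\le(1-\beta^x)D+\beta^xI$. So $\Gamma_m\,\xi v$ is at most the mean of $\xi F_1\cdots F_mv$, where the $F_x$ are independent, and $F_x$ equals $\alpha\Omega$ with probability $\beta^x$ and $\alpha\Omega D$ otherwise. We claim that, if $w$ of the factors are $\alpha\Omega$, then
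$$\xi F_1\cdots F_mv\le\alpha^w\,\xi v.\tag{14}$$

Label the states so that $D(0,0)\ge D(1,1)$. With $\zeta=\kappa_{00}+\kappa_{11}-1\in[0,1)$, we have
$$\Omega=\zeta I+(1-\zeta)\mathbf 1\xi .$$
Call a positive column $u$ *ordered* if $u(0)\ge u(1)$. Call a positive row $\ell$ *ordered* if $\ell(0)/\xi(0)\ge\ell(1)/\xi(1)$. Multiplication by $\Omega$ or by $D$ preserves both properties. The row $\xi$ is ordered. So is $v$, which is proportional to $\lim_j(\alpha\Omega D)^j\mathbf 1$.

For ordered $\ell$ and $u$, Chebyshev's sum inequality gives $(\ell\mathbf 1)(\xi u)\le\ell u$, and hence $\ell\Omega u\le\ell u$. Replacing a factor $\alpha\Omega$ by $\alpha I$ therefore cannot decrease the left side of (14). After all $w$ replacements, it equals $\alpha^w\xi(\alpha\Omega D)^{m-w}v=\alpha^w\xi v$. This proves (14).

Averaging (14) gives the first inequality in (4). The second follows from $\alpha\beta<1$, since
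$$\sum_{x\ge1}\log\big(1+(\alpha-1)\beta^x\big)\le\frac{(\alpha-1)\beta}{1-\beta}<1 .$$

*Part 3.* Fix $p^0=p^1\in(0,1)$ and $\eta>0$. Put $\beta=\alpha^{-1-\eta}$ and let $\alpha\downarrow1$. The assumptions hold for $\alpha$ near 1, and (3) gives
$$\log\Gamma\sim M(\alpha^{1/M}-1)\frac{\beta}{1-\beta}\longrightarrow\frac1{1+\eta}.$$
Now let $\eta\downarrow0$. ∎

## Appendix E: Proof of Theorem 4

Let $\alpha\ge2$ and $\beta=(\alpha-1)/\alpha^2$. Then $\lambda=1-\beta\ge3/4$, $\ \alpha\beta=1-1/\alpha$, and $L=\lambda\alpha$. Sensor 1 has arrival rate $\lambda$ and AoI function $\alpha^x$. Sensor 2 has arrival rate 1 and AoI function $b^{x-2}$, where $b>1$ is chosen below.

*A dual-AoI policy.* Schedule sensor 1 if it holds an undelivered packet and was not scheduled in the preceding slot. Otherwise schedule sensor 2. The AoRI of sensor 2 never exceeds 2, so its cost is at most 1.

In any window, let the first arrival at sensor 1 occur in slot $Y+1$, so that $\Pr\{Y=j\}=\lambda\beta^j$. The sensor is cleared by slot $Y+2$. If $Y\ge3$, any older packet has been sent by slot 2, so the sensor is cleared in slot $Y+1$. The cost of the window for this sensor is $\alpha$ raised to its clearing slot. Rule (U), applied to sensor 1, gives
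$$J^D\le1+\alpha L+\alpha^2\sum_{j=0}^2(\alpha\beta)^j\le1+4\alpha^2 .$$

*Receiver-side policies.* Let $I_k$ be the event that sensor 1 is not scheduled in slot $k$. On $I_k$ we have $\Delta_1^R(k)\ge\Delta_1^L(k-1)+2$. For $1\le j\le k-2$, let $S_j=\{\Delta_1^L(k-1)=j\}$, which has probability $\lambda\beta^j$. Then
$$\mathbb E\alpha^{\Delta_1^R(k)}\ge\sum_j\alpha^{j+2}\Pr(I_k\cap S_j).$$
The arrival in slot $k-1$ is independent of the earlier arrivals and of the decision in that slot. Hence
$$\Pr(I_{k-1}\cap S_j)=\beta\Pr\{I_{k-1},\ \Delta_1^L(k-2)=j-1\}.$$
Since $1/\beta>\alpha$, it follows that
$$\mathbb E\alpha^{\Delta_1^R(k-1)}\ge\sum_j\alpha^{j+2}\Pr(I_{k-1}\cap S_j).$$
If neither $I_{k-1}$ nor $I_k$ occurs, sensor 2 has AoRI at least 3 in slot $k$ and costs at least $b$. Adding the three contributions and averaging over $k$ gives
$$2J^R\ge\sum_{j\ge1}\lambda\beta^j\min\{\alpha^{j+2},b\}.$$
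As $b\to\infty$, the right side increases to $\lambda\alpha^2(\alpha-1)$. Choosing first $\alpha$ and then $b$ large makes $J^R/J^D$ exceed $C$. ∎
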